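# Optimal $\mathcal D$-gap error bounds for history-dependent variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study history-dependent mixed variational inequalities with a Lipschitz continuous, strongly monotone operator, under the usual condition that the monotonicity constant $m_A$ exceeds the coupling constant $\alpha$ of the convex term. In Hilbert spaces, for given structural constants, we determine all pairs of functions of time that occur as the error and the $\mathcal D$-gap of a trial function. This yields the least possible $\mathcal D$-gap error bound. It solves a scalar Volterra equation and is attained at almost all times by a problem in the plane. In separable reflexive Banach spaces we obtain an explicit linear bound whose growth exponent is optimal, and whose leading constant is optimal when $\alpha=0$. The results hold for all regularization parameters $\mu>\eta>0$. They need neither the additional smallness condition, nor the bounded constraint set, nor the feasibility of the trial function required by Chen and Tam.

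**Mathematics Subject Classification (2020).** 47J20, 49J40, 49K40

**Keywords.** history-dependent operator, $\mathcal D$-gap function, error bound, best constant, variational inequality

## 1. Introduction

The $\mathcal D$-gap function of Peng [12] is the difference of two regularized gap functions of Fukushima [5], with parameters $\mu>\eta>0$. For a strongly monotone and Lipschitz continuous variational inequality, its square root bounds the distance to the solution [12, 19]. The standard proof bounds the natural residual by the $\mathcal D$-gap and then applies an estimate going back to Pang [11]. Khanh and Minh [6] sharpened the residual estimate. Konnov and Pinyagina [7] studied $\mathcal D$-gap functions in Banach spaces, and Li, Meng and Yang [8] treated nonsmooth nonmonotone problems.

History-dependent inequalities describe contact processes with memory [10, 15]. Cen, Nguyen and Zeng [2] estimated their errors by regularized gap functions, and Chen and Tam [3] gave the first estimate by a $\mathcal D$-gap function. Later work concerns hemivariational terms [16, 17] and coupled differential systems [18]. The main result of Chen and Tam [3, Theorem 3.11] applies to feasible trial functions on a bounded constraint set, under the condition
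$$\mathbf c_0:=m_A-\tfrac12\left(L+\tfrac1\eta+3\alpha+c\right)>0. \tag{1.1}$$
Here $L$ is the Lipschitz constant of the operator and $c$ measures the memory. Since $L\ge m_A$, this forces $L<2m_A$, $\alpha<m_A/3$, $c<m_A$ and $\eta>1/m_A$.

This paper has two aims. The first is to find the exact relation between the error and the $\mathcal D$-gap in Hilbert spaces when $m_A>\alpha$. Let $e(s)$ be the error at time $s$, and let $R(s)^2$ be the $\mathcal D$-gap multiplied by $2\mu\eta/(\mu-\eta)$. Theorem 3.5 shows that a pair $(e,R)$ with $e\in L^2$ occurs for some problem with constants $m_A,L,\alpha,c$ if and only if, for a.e. $s$ and all $\lambda\in\Lambda:=[0,\eta]\cup[\mu,\infty)$,
$$\left(1-\frac{\lambda^2}{\mu\eta}\right)\left(e(s)^2-R(s)^2\right)\le\left(q_\lambda e(s)+\lambda c\int_0^s e(t)\,dt\right)^2, \tag{1.2}$$
where
$$p_\lambda=\sqrt{1-2\lambda m_A+\lambda^2L^2},\qquad q_\lambda=p_\lambda+\lambda\alpha.$$
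Theorem 3.7 deduces the least error bound that depends only on the $\mathcal D$-gap, $\mu$, $\eta$ and these four constants.

The second aim is an explicit bound in separable reflexive Banach spaces (Theorem 3.9). Its exponent is optimal, and so is its constant when $\alpha=0$ (Theorem 3.10). Condition (1.1) could already be removed by the residual argument, but that argument gives a strictly larger constant (Remark 3.11). To my knowledge, the optimal $\mathcal D$-gap constants are new even without memory.

Three ingredients are borrowed. Freezing the history is a standard device in existence proofs [15]. The number $p_\lambda$ is the contraction factor of Lions and Stampacchia [9]. Planar rotation-dilations are familiar extremal examples in operator splitting [13].

Section 2 states the problem and the hypotheses, Section 3 contains the results and proofs, and Section 4 lists what remains open.

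## 2. Preliminaries and formulations

Let $\mathbb T=[0,T]$. Let $W,X,Z$ be separable Banach spaces and $E$ a separable reflexive Banach space, all real. A Hilbert space is identified with its dual. The Euclidean plane is written $\mathbb C$, with $\langle u,v\rangle=\operatorname{Re}(\bar uv)$.

**Problem 2.1.** Find $z\in L^2(\mathbb T;E)$ such that, for a.e. $s\in\mathbb T$, $z(s)\in P$ and $\varphi_{s,z}(v)\ge0$ for all $v\in P$, where
$$\begin{aligned}\varphi_{s,z}(v)={}&\langle A(s,(\mathcal H_1z)(s),z(s))-f(s,(\mathcal H_3z)(s)),\,v-z(s)\rangle\\&+\Psi(s,(\mathcal H_2z)(s),z(s),v)-\Psi(s,(\mathcal H_2z)(s),z(s),z(s)).\end{aligned}$$

The hypotheses are as follows. Inequalities are required for all values of the arguments.

$\mathfrak a(A)$: $A:\mathbb T\times W\times E\to E^*$ is measurable in $s$, and, with $L\ge m_A$,
$$\|A(s,\chi,u)-A(s,\chi',u')\|\le L_1\|\chi-\chi'\|+L\|u-u'\|,$$
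$$\langle A(s,\chi,u)-A(s,\chi,u'),u-u'\rangle\ge m_A\|u-u'\|^2.$$

$\mathfrak a(\Psi)$: $\Psi:\mathbb T\times X\times E\times E\to\mathbb R$ is convex and lower semicontinuous, hence continuous, in its last argument. The function $s\mapsto\Psi(s,\zeta,u,v)-\Psi(s,\zeta,u,u)$ is measurable. The function $\Psi(s,\zeta,u,\cdot)-\Psi(s,\zeta',u',\cdot)$ is Lipschitz with constant $\alpha\|u-u'\|+L_2\|\zeta-\zeta'\|$.

$\mathfrak a(f)$: $f:\mathbb T\times Z\to E^*$ is measurable in $s$ and $L_3$-Lipschitz in its second argument.

$\mathfrak a(\mathcal H)$: $\mathcal H_1,\mathcal H_2,\mathcal H_3$ map $L^2(\mathbb T;E)$ into $L^2(\mathbb T;W)$, $L^2(\mathbb T;X)$, $L^2(\mathbb T;Z)$, respectively, and for a.e. $s$,
$$\|(\mathcal H_iz)(s)-(\mathcal H_iz')(s)\|\le c_{\mathcal H_i}\int_0^s\|z(t)-z'(t)\|\,dt.$$

$\mathfrak a(P)$: $P\subset E$ is nonempty, closed and convex.

$\mathfrak a(0)$: $m_A>\alpha\ge0$.

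We put
$$m=m_A-\alpha,\qquad \ell=L+\alpha,\qquad c=\sum_{i=1}^3L_ic_{\mathcal H_i},\qquad \gamma=\frac cm.$$
In [3], the constants $L,\alpha,c$ are denoted by $L_A',\alpha_\Psi,\mathbf c_2$. From now on $m_A,L,\alpha,c$ and $\mu>\eta>0$ are fixed.

**Definition 2.2.** An *instance* is a set of data satisfying the hypotheses with these constants, together with a solution $z^*$ of Problem 2.1. It is *elementary* if:

- all the spaces are finite-dimensional and $P$ is a closed ball centred at $0$;
- $A$ and $f$ are linear and independent of $s$;
- $\Psi$ is continuous, independent of $s$, and Lipschitz in $v$ with a constant of the form $C(1+\|\zeta\|+\|u\|)$;
- the hypotheses hold with $L_i=1$ and $c_{\mathcal H_i}=c/3$.

Data satisfying the assumptions of [3] form an instance, since a solution then exists by [10, Theorem 5]. Conversely, if $c>0$, an elementary instance satisfies every assumption of [3, Theorem 3.11] except possibly (1.1). Thus our optimality statements do not come from enlarging the class of data in other respects. Uniqueness of $z^*$ will follow from Theorem 3.9.

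For a continuous convex $\varphi:E\to\mathbb R$, we call $w\in E^*$ a *subgradient at* $y\in P$ if $\varphi(v)-\varphi(y)\ge\langle w,v-y\rangle$ for all $v\in P$. Besides Gronwall's inequality, we use four classical facts.

**Lemma 2.3.**

(i) If $B:E\to E^*$ is Lipschitz and strongly monotone and $\varphi$ is continuous and convex, there is a unique $y\in P$ with $\langle By,v-y\rangle+\varphi(v)-\varphi(y)\ge0$ for all $v\in P$ [4, Chapter II, Theorem 3.1].

(ii) If $y\in P$ and $\varphi(v)-\varphi(y)\ge\langle w_0,v-y\rangle-\delta\|v-y\|$ on $P$, then $\varphi$ has a subgradient $w$ at $y$ with $\|w-w_0\|\le\delta$. This is the sum rule [4, Chapter I, Proposition 5.6].

(iii) For a continuous concave-convex function on a product of compact intervals, $\max\min=\min\max$ [14].

(iv) Let $Y$ be a compact metric space, and let $h:\mathbb T\times Y\to\mathbb R$ be measurable in $s$ and continuous in $y$. If $h(s,\cdot)$ has a zero for a.e. $s$, then a zero can be chosen measurably in $s$ [1, Theorem 18.17].

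## 3. Main results

For a continuous convex $\varphi$, $x\in E$ and $\tau>0$, set
$$M_\tau(\varphi,x)=\inf_{v\in P}\left\{\varphi(v)+\frac{\|v-x\|^2}{2\tau}\right\},\qquad \Delta(\varphi,x)=M_\eta(\varphi,x)-M_\mu(\varphi,x)\ge0.$$
These numbers are finite, and $\Delta$ is unchanged when a constant is added to $\varphi$.

The regularized gap function of [3] is $-M_\tau(\varphi_{s,z},z(s))$, and the $\mathcal D$-gap function is
$$\mathcal D(s,z)=\Delta(\varphi_{s,z},z(s)).$$
We use this definition for every $z\in L^2(\mathbb T;E)$, feasible or not, and write
$$e_z(s)=\|z(s)-z^*(s)\|,\qquad R_z(s)=\left(\frac{2\mu\eta}{\mu-\eta}\,\mathcal D(s,z)\right)^{1/2}.$$
The function $\varphi_{s,z}(v)$ is measurable in $s$ and continuous in $v$. The infima can therefore be taken over a countable set, so $R_z$ is measurable.

The first lemma reduces the problem to a single time.

**Lemma 3.1.** *Consider an instance and $z\in L^2(\mathbb T;E)$. Write*
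$$x=z(s),\quad x^*=z^*(s),\quad H=c\int_0^se_z(t)\,dt,\quad B=A(s,(\mathcal H_1z)(s),\cdot).$$
*For a.e. $s$ the following hold.*

(i) *$\varphi_{s,z}$ has a subgradient $w$ at $x^*$ with $\|w-(Bx-Bx^*)\|\le\alpha\|x-x^*\|+H$.*

(ii) *There are $y\in P$ with $\|y-x^*\|\le H/m$ and a subgradient $w$ of $\varphi_{s,z}$ at $y$ with $\|w-(Bx-By)\|\le\alpha\|x-y\|$.*

*Proof.* For $u\in E$ put
$$\psi_u(v)=\Psi(s,(\mathcal H_2z)(s),u,v)-\langle f(s,(\mathcal H_3z)(s)),v\rangle,\qquad \phi_u=\langle Bu,\cdot\rangle+\psi_u.$$
Then $\varphi_{s,z}-\phi_x$ is constant. By $\mathfrak a(\Psi)$,
$$\phi_u-\phi_{u'}-\langle Bu-Bu',\cdot\rangle\quad\text{is }\alpha\|u-u'\|\text{-Lipschitz}. \tag{3.1}$$
The hypotheses also show that $\phi_{x^*}-\varphi_{s,z^*}$ is $H$-Lipschitz. Since $x^*$ minimizes $\varphi_{s,z^*}$ on $P$,
$$\phi_{x^*}(v)-\phi_{x^*}(x^*)\ge-H\|v-x^*\|\qquad(v\in P). \tag{3.2}$$
Part (i) follows from (3.2), (3.1) with $(u,u')=(x,x^*)$, and Lemma 2.3(ii).

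For (ii), let $\mathcal Su$ be the point given by Lemma 2.3(i) for $B$ and $\psi_u$. Adding the inequalities for $\mathcal Su$ and $\mathcal Su'$ gives $m_A\|\mathcal Su-\mathcal Su'\|\le\alpha\|u-u'\|$. So $\mathcal S$ has a fixed point $y\in P$, and $y$ minimizes $\phi_y$ on $P$. By (3.1) and (3.2),
$$0\ge\phi_y(y)-\phi_y(x^*)\ge m\|y-x^*\|^2-H\|y-x^*\|.$$
Finally, (3.1) with $(u,u')=(x,y)$ and Lemma 2.3(ii) give $w$. ∎

The next two lemmas use an algebraic identity. For vectors $d,w$ in a Hilbert space and $R\ge0$, let
$$\begin{aligned}Q(\lambda)&=\|d-\lambda w\|^2-\left(1-\frac{\lambda^2}{\mu\eta}\right)(\|d\|^2-R^2)\\&=R^2-2\lambda\langle d,w\rangle+\lambda^2\left(\|w\|^2+\frac{\|d\|^2-R^2}{\mu\eta}\right).\end{aligned} \tag{3.3}$$
Put $a=d-\eta w$, $b=d-\mu w$, and
$$G=(\mu-\eta)\left(\frac{R^2}{\mu\eta}-\|w\|^2\right),\qquad J(\sigma,\rho)=\|\sigma a-\rho b\|^2-(\eta\sigma^2-\mu\rho^2)G.$$
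For $\sigma=\mu(\eta-\lambda)$ and $\rho=\eta(\mu-\lambda)$ we have
$$\sigma a-\rho b=(\mu-\eta)(\mu\eta w-\lambda d),\qquad \eta\sigma^2-\mu\rho^2=\mu\eta(\mu-\eta)(\lambda^2-\mu\eta).$$
Expanding gives
$$J\big(\mu(\eta-\lambda),\eta(\mu-\lambda)\big)=\mu\eta(\mu-\eta)^2Q(\lambda)\qquad(\lambda\in\mathbb R). \tag{3.4}$$

**Lemma 3.2.** *Let $E$ be a Hilbert space, and let $w$ be a subgradient of $\varphi$ at $y\in P$. For $x\in E$ put $d=x-y$ and $R^2=\frac{2\mu\eta}{\mu-\eta}\Delta(\varphi,x)$. Then $Q\ge0$ on $\Lambda$.*

*Proof.* Translate so that $y=0$, and let $\psi=\varphi-\varphi(0)-\langle w,\cdot\rangle$. Then $\psi(0)=0$ and $\psi\ge0$ on $P$. By convexity, $\theta v\in P$ and $\psi(\theta v)\le\psi(v)$ for $v\in P$ and $\theta\in[0,1]$. Define
$$I_\tau(u)=\inf_{v\in P}\left\{2\psi(v)+\frac{\|v-u\|^2}{\tau}\right\}.$$
Completing the square in $M_\eta$ and $M_\mu$ gives
$$2\Delta(\varphi,x)=(\mu-\eta)\|w\|^2+I_\eta(a)-I_\mu(b). \tag{3.5}$$
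Thus $G=I_\eta(a)-I_\mu(b)$.

Let $\theta\in[0,1]$ and $\tau>\theta^2\tau'$. Since $\|\theta v-u\|\le\theta\|v-u'\|+\|u-\theta u'\|$, the Cauchy–Schwarz inequality yields
$$\frac{\|\theta v-u\|^2}{\tau}\le\frac{\|v-u'\|^2}{\tau'}+\frac{\|u-\theta u'\|^2}{\tau-\theta^2\tau'}.$$
Testing $I_\tau(u)$ with $\theta v$ and taking the infimum over $v\in P$, we obtain
$$I_\tau(u)-I_{\tau'}(u')\le\frac{\|u-\theta u'\|^2}{\tau-\theta^2\tau'}.$$
The choice $(\tau,u,\tau',u')=(\mu,b,\eta,a)$ gives $J(\theta,1)\ge0$ for $\theta\in[0,1]$. The reverse choice gives $J(1,\theta)\ge0$ for $\theta\in[0,\eta/\mu)$.

The argument of $J$ in (3.4) is a multiple of a pair of the first kind when $0\le\lambda\le\eta$, and of the second kind when $\lambda\ge\mu$. As $J$ is a quadratic form, the claim follows. ∎

When $\langle d,w\rangle\ge0$, Lemma 3.2 has a converse, and half-planes suffice for it.

**Lemma 3.3.** *Let $d,w\in\mathbb C$ and $R\ge0$ satisfy $\langle d,w\rangle\ge0$ and $Q\ge0$ on $\Lambda$. Then there is a unit vector $n$ such that, for $P=\{v:\langle n,v\rangle\le0\}$,*
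$$\frac{2\mu\eta}{\mu-\eta}\,\Delta(\langle w,\cdot\rangle,d)=R^2.$$

*Proof.* The coefficient of $\lambda^2$ in (3.3) is nonnegative, because $Q\ge0$ on $[\mu,\infty)$. Since $\langle d,w\rangle\ge0$, we also have $Q\ge0$ on $(-\infty,0]$. For $\lambda\notin(\eta,\mu]$, the ratio $\mu(\eta-\lambda)/(\eta(\mu-\lambda))$ takes every nonnegative value except $\mu/\eta$. By (3.4) and continuity, $J\ge0$ on $[0,\infty)^2$. With $a'=a/\sqrt\eta$ and $b'=b/\sqrt\mu$, this gives
$$-\frac{|b'-\theta a'|^2}{1-\theta^2}\le G\le\frac{|a'-\theta b'|^2}{1-\theta^2}\qquad(0\le\theta<1). \tag{3.6}$$
For the half-plane with normal $n$ and $\varphi=\langle w,\cdot\rangle$,
$$I_\eta(a)-I_\mu(b)=h(n):=\langle a',n\rangle_+^2-\langle b',n\rangle_+^2.$$
By (3.5), we must solve $h(n)=G$ on the unit circle.

If $a'=b'$, then $h\equiv0$, and (3.6) gives $G=0$. Otherwise the right side of (3.6) tends to $\infty$ as $\theta\to1$, so it has a minimizer $\theta\in[0,1)$. Put $u=a'-\theta b'$.

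If $u=0$, take $n\perp b'$. Then $h(n)=0\ge G$. If $u\ne0$, take $n=u/|u|$. The first-order condition in $\theta$ reads $\langle b',n\rangle\le\theta|u|/(1-\theta^2)$, with equality if $\theta>0$. Hence
$$\langle b',n\rangle_+=\frac{\theta|u|}{1-\theta^2},\qquad \langle a',n\rangle=|u|+\theta\langle b',n\rangle=\frac{|u|}{1-\theta^2},$$
and $h(n)=|u|^2/(1-\theta^2)\ge G$.

Thus $\max h\ge G$. Exchanging $a'$ and $b'$ gives $\min h\le G$. The intermediate value theorem completes the proof. ∎

Let
$$A_0=m_A+i\sqrt{L^2-m_A^2},\qquad P_0=\{v\in\mathbb C:\operatorname{Re}v\le0\}.$$
Multiplication by $A_0$ is $m_A$-strongly monotone and $L$-Lipschitz, and $|1-\lambda A_0|=p_\lambda$.

**Lemma 3.4.** *Suppose that $e,R,\delta\ge0$ satisfy*
$$\left(1-\frac{\lambda^2}{\mu\eta}\right)(e^2-R^2)\le(p_\lambda e+\lambda\delta)^2\qquad(\lambda\in\Lambda).$$
*Then there are $x,\omega\in\mathbb C$ with $|x|=e$ and $|\omega|=1$ such that, for $P=P_0$,*
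$$\frac{2\mu\eta}{\mu-\eta}\,\Delta(\langle A_0x+\delta\omega,\cdot\rangle,x)=R^2.$$

*Proof.* Take $d=e$ and $w_t=A_0e+\delta(t+i\sqrt{1-t^2})$ for $t\in[-1,1]$. Let $Q_t$ be the corresponding polynomial (3.3). The product $\langle d,w_t\rangle=e(m_Ae+\delta t)$ is affine in $t$. The function
$$|w_t|^2=L^2e^2+\delta^2+2\delta e\left(m_At+\sqrt{L^2-m_A^2}\sqrt{1-t^2}\right)$$
is concave, and it is nondecreasing on $[-1,0]$. So $Q_t(\lambda)$ is concave in $t$.

For $\lambda\ge0$, the point $\lambda A_0e-d$ lies in the closed upper half-plane. Therefore $\max_t|d-\lambda w_t|=p_\lambda e+\lambda\delta$, and the hypothesis says that $\max_tQ_t(\lambda)\ge0$ for each $\lambda\in\Lambda$. We claim that a single $t$ works for all $\lambda\in\Lambda$.

If $R\le e$, then $Q_t\ge0$ on $[\mu,\infty)$ for every $t$, and $Q_t$ is convex. Apply Lemma 2.3(iii) on $[-1,1]\times[0,\eta]$.

If $R>e$, then $Q_t\ge0$ on $[0,\eta]$ for every $t$. The function $\nu^2Q_t(1/\nu)$ is a polynomial in $\nu$ with $\nu^2$-coefficient $R^2$, so it is convex in $\nu$. Its maximum over $t$ is nonnegative for $0<\nu\le1/\mu$, and for $\nu=0$ by continuity. Apply Lemma 2.3(iii) on $[-1,1]\times[0,1/\mu]$. This proves the claim.

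If the resulting $t$ has $\langle d,w_t\rangle<0$, then $t<t_0:=-m_Ae/\delta<0$, and we replace $t$ by $t_0$. The coefficient of $\lambda^2$, which was nonnegative, does not decrease, and the linear coefficient vanishes. Hence $Q_{t_0}\ge0$.

Lemma 3.3 now provides $n$. Rotating by $\bar n$, we take $x=\bar ne$ and $\omega=\bar n(t+i\sqrt{1-t^2})$. ∎

We can now describe all possible pairs of error and $\mathcal D$-gap.

**Theorem 3.5.** *Let $e,R:\mathbb T\to[0,\infty)$ be measurable, with $e\in L^2(\mathbb T)$. The following are equivalent.*

(a) *There are an instance with $E$ a Hilbert space and $z\in L^2(\mathbb T;E)$ such that $e_z=e$ and $R_z=R$ a.e.*

(b) *Inequality (1.2) holds for a.e. $s$ and all $\lambda\in\Lambda$.*

*If (b) holds, one can take $E=\mathbb C$ in (a). If also $e\in L^\infty(\mathbb T)$, the instance can be taken elementary and $z$ feasible.*

*Proof.* (a)⇒(b). Use Lemma 3.1(i), with $d=x-x^*$. For $\lambda\ge0$, expanding the square gives $\|d-\lambda(Bx-Bx^*)\|\le p_\lambda\|d\|$. Thus $\|d-\lambda w\|\le q_\lambda\|d\|+\lambda H$, and Lemma 3.2 gives (1.2).

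(b)⇒(a). Put $\delta(s)=\alpha e(s)+c\int_0^se(t)\,dt$. Lemma 3.4 applies to $(e(s),R(s),\delta(s))$ for a.e. $s$. The equation in that lemma is continuous in $(x,\omega,\delta,R)$, by the formula for $h$ above. Lemma 2.3(iv), with $Y$ the product of two circles, gives measurable choices $x(s)$ and $\omega(s)$.

Let $E=W=Z=\mathbb C$, and let $X=\mathbb C^2$ with the sum norm. Denote by $\pi_r$ the projection onto the closed disc of radius $r$ about $0$. It satisfies
$$|\pi_r\zeta-\pi_{r'}\zeta'|\le|r-r'|+|\zeta-\zeta'|.$$
For a constant $N\ge0$, define
$$(\mathcal H_1u)(s)=(\mathcal H_3u)(s)=\frac c3\,\omega(s)\int_0^s|u(t)|\,dt,\qquad \mathcal H_2u=(\mathcal H_1u,\ \alpha e\omega),$$
$$A(s,\chi,u)=A_0u+\chi,\qquad f(s,\xi)=-\xi,$$
$$\Psi(s,(\zeta_1,\zeta_2),u,v)=\langle\zeta_1+\pi_{\alpha|u|}\zeta_2,v\rangle+N(\operatorname{Re}v)_+.$$
The hypotheses hold with $L_i=1$ and $c_{\mathcal H_i}=c/3$. The function $z^*=0$ is a solution whenever $0\in P$. For $z=x(\cdot)$ we have $e_z=e$ and, up to an additive constant,
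$$\varphi_{s,z}(v)=\langle w(s),v\rangle+N(\operatorname{Re}v)_+,\qquad w=A_0x+\delta\omega.$$
With $N=0$ and $P=P_0$, Lemma 3.4 gives $R_z=R$.

Suppose now that $e$ is bounded. Then $u_\tau=x-\tau w$ is bounded for $\tau\in\{\eta,\mu\}$. Choose $N\ge|u_\tau(s)|/\tau$ for both values of $\tau$ and a.e. $s$. Let $P$ be a disc about $0$ containing $x(s)$ and both points $u_\tau(s)$ for a.e. $s$.

The function $|v-u_\tau|^2/(2\tau)+N(\operatorname{Re}v)_+$ is minimized over $\mathbb C$ at $u_\tau-(\operatorname{Re}u_\tau)_+$. This point is the projection of $u_\tau$ onto $P_0$. It lies in $P$, and the penalty vanishes there. So the $\mathcal D$-gap is the same as before, while the instance is now elementary and $z$ is feasible. ∎

The range $\lambda\ge\mu$ in (1.2) bounds the gap by the error. In particular, letting $\lambda\to\infty$ gives
$$R_z(s)^2\le e_z(s)^2+\mu\eta\left(\ell e_z(s)+c\int_0^se_z(t)\,dt\right)^2,$$
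so $R_z\in L^2(\mathbb T)$ in every Hilbert instance.

The range $\lambda\le\eta$ bounds the error by the gap. For $\lambda\in[0,\eta]$ put
$$k_\lambda=\frac{q_\lambda}{\sqrt{1-\lambda^2/(\mu\eta)}},\qquad j_\lambda=\frac{\lambda}{\sqrt{1-\lambda^2/(\mu\eta)}}.$$
Since $k_\lambda=1-m\lambda+O(\lambda^2)$, we have $k_\lambda<1$ for small $\lambda>0$. For such $\lambda$, and more generally whenever $k_\lambda<1$, define
$$\Gamma_\lambda(R,H)=\frac{k_\lambda j_\lambda H+\sqrt{j_\lambda^2H^2+(1-k_\lambda^2)R^2}}{1-k_\lambda^2}\qquad(R,H\ge0).$$
Finally, let
$$\Gamma=\inf_{\lambda\in[0,\eta],\ k_\lambda<1}\Gamma_\lambda,\qquad K_{\mathrm H}=\Big(1-\min_{0\le\lambda\le\eta}k_\lambda^2\Big)^{-1/2}.$$

**Lemma 3.6.** *For $e,R,H\ge0$, we have $e\le\Gamma(R,H)$ if and only if*
$$e^2-R^2\le(k_\lambda e+j_\lambda H)^2\qquad\text{for all }\lambda\in[0,\eta]. \tag{3.7}$$
*The function $\Gamma$ is Borel, positively homogeneous and nondecreasing in each variable. It is Lipschitz in $H$, uniformly in $R$, and with $C=\Gamma(1,1)$,*
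$$\max\{K_{\mathrm H}R,\ H/m\}\le\Gamma(R,H)\le C\max\{R,H\}.$$

*Proof.* Inequality (3.7) is automatic when $k_\lambda\ge1$. When $k_\lambda<1$, solving the quadratic shows that it is equivalent to $e\le\Gamma_\lambda(R,H)$.

As an infimum of continuous functions, $\Gamma$ is Borel. It inherits homogeneity and monotonicity from the $\Gamma_\lambda$, and these give the upper bound. Also $\Gamma(R,H)\ge\Gamma(R,0)=K_{\mathrm H}R$. Since $q_\lambda\ge1-\lambda m$, the value $e=H/m$ satisfies (3.7). This proves the lower bound.

Let $0\le H<H'$. If $R\le H$ and $H>0$, then $\Gamma(R,H')\le(H'/H)\Gamma(R,H)$, so the increment of $\Gamma$ is at most $C(H'-H)$. The same estimate is immediate if $R=H=0$.

If $H<R$, then $\Gamma(R,H)\le CR$, whereas $\Gamma_\lambda(R,H)\ge R(1-k_\lambda^2)^{-1/2}$. The infimum defining $\Gamma(R,H)$ may therefore be restricted to $1-k_\lambda^2\ge(2C)^{-2}$. For these $\lambda$, the function $\Gamma_\lambda(R,\cdot)$ has Lipschitz constant at most $2j_\lambda/(1-k_\lambda^2)\le8C^2j_\eta$. Hence the increment is at most $8C^2j_\eta(H'-H)$. ∎

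The following is the optimal error bound.

**Theorem 3.7.** *For each nonnegative $R\in L^2(\mathbb T)$, the equation*
$$\mathcal E(s)=\Gamma\left(R(s),\,c\int_0^s\mathcal E(t)\,dt\right) \tag{3.8}$$
*has a unique nonnegative solution $\mathcal E_R\in L^2(\mathbb T)$. Moreover:*

(i) *For every instance with $E$ a Hilbert space and every $z\in L^2(\mathbb T;E)$,*
$$\|z(s)-z^*(s)\|\le\mathcal E_{R_z}(s)\qquad\text{for a.e. }s\in\mathbb T.$$

(ii) *For every nonnegative $R\in L^2(\mathbb T)$, there are an instance in the Euclidean plane and a function $z$ with $R_z=R$ and $e_z=\mathcal E_R$ a.e. If $R$ is bounded, the instance can be taken elementary and $z$ feasible.*

*Proof.* Let $C'$ be the Lipschitz constant from Lemma 3.6. The right side of (3.8) maps the nonnegative cone of $L^1(\mathbb T)$ into that of $L^2(\mathbb T)$. It is a contraction for the $L^1$ norm with weight $\exp(-(cC'+1)s)$. This gives existence and uniqueness. It also shows that $\mathcal E_R$ is bounded when $R$ is, by the upper bound in Lemma 3.6.

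(i) By Theorem 3.5 and Lemma 3.6, $e_z(s)\le\Gamma(R_z(s),c\int_0^se_z)$. Hence $u=(e_z-\mathcal E_{R_z})_+$ satisfies $u(s)\le cC'\int_0^su(t)\,dt$, and so $u=0$ a.e.

(ii) The pair $(\mathcal E_R,R)$ satisfies (1.2) for $\lambda\in[0,\eta]$ by Lemma 3.6. For $\lambda\ge\mu$, the left side of (1.2) is nonpositive, because $\mathcal E_R\ge K_{\mathrm H}R\ge R$. Apply Theorem 3.5. ∎

We turn to Banach spaces. For $r\in\mathbb R$ and $t\in[0,1]$, let
$$F(r,t)=t(m-\ell r)+\frac{r^2}{2\eta}-\frac{((1-t)r+t)^2}{2\mu}.$$
This function is strictly convex in $r$. Its minimizer and minimum value are
$$r(t)=\frac{t\eta(\mu\ell+1-t)}{\mu-(1-t)^2\eta}\ge0,\qquad g(t)=mt-\frac{t^2\left(1+2(1-t)\eta\ell+\mu\eta\ell^2\right)}{2\left(\mu-(1-t)^2\eta\right)}.$$
Since $g(0)=0$ and $g'(0)=m>0$, we may define
$$\kappa=\max_{[0,1]}g>0,\qquad K_{\mathrm B}=\left(\frac{\mu-\eta}{2\mu\eta\kappa}\right)^{1/2}.$$

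**Lemma 3.8.** *Let $w$ be a subgradient of $\varphi$ at $y\in P$, and let $d=x-y$. If $\|w\|\le\ell\|d\|$ and $\langle w,d\rangle\ge m\|d\|^2$, then $\Delta(\varphi,x)\ge\kappa\|d\|^2$.*

*Proof.* We may assume $d\ne0$. For $v\in P$ and $t\in[0,1]$, put $r=\|x-v\|/\|d\|$ and $v_t=(1-t)v+ty\in P$. Then $\|x-v_t\|\le((1-t)r+t)\|d\|$, and
$$\varphi(v)-\varphi(v_t)\ge t(\varphi(v)-\varphi(y))\ge t\langle w,d-(x-v)\rangle\ge t(m-\ell r)\|d\|^2.$$
Testing $M_\mu$ with $v_t$, we get
$$\varphi(v)+\frac{\|v-x\|^2}{2\eta}-M_\mu(\varphi,x)\ge F(r,t)\|d\|^2\ge g(t)\|d\|^2.$$
Take the infimum over $v$ and the maximum over $t$. ∎

**Theorem 3.9.** *For every instance and every $z\in L^2(\mathbb T;E)$,*
$$\|z(s)-z^*(s)\|\le K\left(R_z(s)+\gamma\int_0^s\exp(\gamma(s-t))\,R_z(t)\,dt\right)\quad\text{for a.e. }s, \tag{3.9}$$
*with $K=K_{\mathrm B}$. If $E$ is a Hilbert space, (3.9) holds with $K=K_{\mathrm H}$.*

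*Proof.* Take $y$ and $w$ from Lemma 3.1(ii), and put $d=x-y$. Then $\|w\|\le\ell\|d\|$ and $\langle w,d\rangle\ge m\|d\|^2$. Lemma 3.8 gives $\|d\|\le K_{\mathrm B}R_z(s)$.

In a Hilbert space we also have $\|d-\lambda w\|\le q_\lambda\|d\|$. Lemma 3.2 then gives $(1-k_\lambda^2)\|d\|^2\le R_z(s)^2$ for $\lambda\in[0,\eta]$, that is, $\|d\|\le K_{\mathrm H}R_z(s)$.

In either case, $\|y-x^*\|\le H/m$ yields
$$e_z(s)\le KR_z(s)+\gamma\int_0^se_z(t)\,dt.$$
The term $KR_z$ may be replaced by the integrable function $\min\{KR_z,e_z\}$. Gronwall's inequality gives (3.9). ∎

Every solution has zero $\mathcal D$-gap, so (3.9) shows that $z^*$ is unique. Next we prove that the constants cannot be lowered.

**Theorem 3.10.** *Let $K',\gamma'\ge0$, and consider (3.9) with $(K,\gamma)$ replaced by $(K',\gamma')$, for elementary instances and feasible $z$.*

(i) *If it always holds in the Euclidean plane for some $T$, then $K'\ge K_{\mathrm H}$. If it does so for every $T$, then also $\gamma'\ge\gamma$.*

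(ii) *If $\alpha=0$ and it always holds in every two-dimensional normed space for some $T$, then $K'\ge K_{\mathrm B}$.*

*Proof.* (i) Apply Theorem 3.7(ii) with $R\equiv1$. This gives $\mathcal E_R(s)\le K'\exp(\gamma's)$ a.e. By Lemma 3.6,
$$\mathcal E_R(s)\ge\max\left\{K_{\mathrm H},\ \gamma\int_0^s\mathcal E_R(t)\,dt\right\}.$$
Letting $s\to0$ gives $K'\ge K_{\mathrm H}$. The same inequality implies $\mathcal E_R(s)\ge\gamma K_{\mathrm H}\exp(\gamma(s-1))$ for a.e. $s\ge1$. Letting $T\to\infty$ gives $\gamma'\ge\gamma$.

(ii) Now $m=m_A$ and $\ell=L$. Put $\beta=1+i\sqrt{\ell/m-1}$. Let $E$ be the plane whose unit ball is the convex hull of the unit disc and $\pm\beta$, with the pairing $\operatorname{Re}(\bar uv)$. Then
$$|\operatorname{Re}v|\le\|v\|\le|v|,\qquad \|1\|=\|\beta\|=1.$$
Let $Au=m\beta u$. We have $\langle Au,u\rangle=m|u|^2\ge m\|u\|^2$.

If one of $u,v$ lies in the unit disc and the other in the unit ball of $E$, then $|\langle Au,v\rangle|\le m|\beta|^2=\ell$. Also $\langle A\beta,\beta\rangle=\ell$. By bilinearity and convexity, $A:E\to E^*$ is $\ell$-Lipschitz.

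Let $t$ maximize $g$ on $[0,1]$, and put $r=r(t)$ and $\rho=(1-t)r+t$. As $t>0$, we have $g'(t)\ge0$ and $(1-t)g'(t)=0$. Since $r$ minimizes $F(\cdot,t)$,
$$g'(t)=\partial_tF(r,t)=m-\ell r-\frac{\rho(1-r)}{\mu}.$$
Set $n=\rho/\mu-m\beta$ and $y=1-r\beta$. Take $\Psi(s,\zeta,u,v)=\langle n,v\rangle_+$, $f=0$ and $\mathcal H_i=0$, and let $P$ be a ball about $0$ containing $1$ and $y$. This is an elementary instance with $z^*=0$.

For $z\equiv1$ we have $e_z=1$. Up to a constant, $\varphi_{s,z}$ equals
$$\varphi(v)=\langle m\beta,v\rangle+\langle n,v\rangle_+\ge\frac\rho\mu\operatorname{Re}v.$$
Since $\langle n,y\rangle=-g'(t)\le0$, testing with $y$ gives
$$M_\eta(\varphi,1)\le m-\ell r+\frac{r^2}{2\eta}.$$
On the other hand,
$$M_\mu(\varphi,1)\ge\min_{\xi\in\mathbb R}\left\{\frac{\rho\xi}{\mu}+\frac{(1-\xi)^2}{2\mu}\right\}=\frac{\rho(1-\rho)}{\mu}+\frac{\rho^2}{2\mu}.$$
Using $1-\rho=(1-t)(1-r)$, we obtain
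$$\mathcal D(s,z)\le F(r,t)+(1-t)g'(t)=\kappa.$$
Thus $R_z\le1/K_{\mathrm B}$. Letting $s\to0$ in the assumed bound gives $K'\ge K_{\mathrm B}$. ∎

**Remark 3.11.** (i) The constants satisfy
$$K_{\mathrm H}\le K_{\mathrm B}\le\max\left\{\frac{\ell+(\mu\eta)^{-1/2}}{m},\ \frac1{\sqrt{\eta m}}\right\}<\frac{\ell+\eta^{-1}}{m}. \tag{3.10}$$
The first inequality follows from Theorems 3.9 and 3.10(i). For the second, put $b_0=(1+\ell\sqrt{\mu\eta})^2$. Then $g(t)\ge mt-b_0t^2/(2(\mu-\eta))$, so $\kappa\ge mt/2$ for $t=\min\{1,m(\mu-\eta)/b_0\}$. The third uses $\mu>\eta$, $\ell\ge m$ and $1+(\eta m)^{-1}\ge2(\eta m)^{-1/2}$.

The last quantity in (3.10) is the constant given by the classical residual argument [11, 19]. For fixed $\mu$ it has order $\eta^{-1}$ as $\eta\to0$, whereas $K_{\mathrm B}=O(\eta^{-1/2})$.

(ii) If $\alpha=0$ and $S=1+\mu\eta L^2$, then
$$K_{\mathrm H}^{-2}=\begin{cases}\frac12\left(S-\sqrt{S^2-4\mu\eta m^2}\right),&(\mu+\eta)m\le S,\\[4pt]\dfrac{\eta(2\mu m-S)}{\mu-\eta},&(\mu+\eta)m>S.\end{cases}$$
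Indeed, $1-k_\lambda^2=(2\mu\eta m\lambda-S\lambda^2)/(\mu\eta-\lambda^2)$, and its derivative has the sign of $m\lambda^2-S\lambda+\mu\eta m$. At the smaller root $\lambda_0$ of this polynomial it equals $m\lambda_0$, and $\lambda_0\le\eta$ exactly when $(\mu+\eta)m\le S$.

(iii) With $\mathbf c_1=m-\mathbf c_0$, the estimate of [3, Theorem 3.11] reads
$$e_z(s)^2\le\frac{\mathbf c_1}{\mathbf c_0}\left(R_z(s)^2+\frac c{\mathbf c_0}\int_0^s\exp\Big(\frac{c(s-t)}{\mathbf c_0}\Big)R_z(t)^2\,dt\right). \tag{3.11}$$
Its proof estimates $(\int_0^se_z)^2$ by $\int_0^se_z^2$, so we compare for $T\le1$. Assume the hypotheses of that theorem, and let $U$ be the right side of (3.9). Then $mU=mKR_z+c\int_0^sU$. Multiplying by $U$ and using (3.10) and Young's inequality gives
$$\mathbf c_0U(s)^2\le\mathbf c_1R_z(s)^2+\frac{cs}{2}\int_0^sU(t)^2\,dt.$$
By Gronwall's inequality, $U^2$ is at most the right side of (3.11). For $T>1$, the comparison persists once the factor $T$ from Hölder's inequality is inserted in the argument of [3].

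For example, let $E$ be a Hilbert space, $m_A=L=1$, $\alpha=0$, $c=1/4$, $\eta=2$, $\mu=4$ and $R_z\equiv R$. Then (3.11) gives $e_z(s)\le\sqrt7\,R\exp(s)$, while (3.9) gives $e_z(s)\le R\exp(s/4)$.

## 4. Conclusions

For Hilbert spaces and fixed $m_A>\alpha$, $L$, $c$, $\mu$ and $\eta$, inequality (1.2) contains all the information that the $\mathcal D$-gap function carries about the size of the error. The resulting bound in Theorem 3.7 is attained for every prescribed nonnegative $R\in L^2(\mathbb T)$. In separable reflexive Banach spaces, Theorem 3.9 improves the estimate of [3] without condition (1.1). Its exponent is optimal, and its constant is optimal when $\alpha=0$.

Three questions are not settled here: the best Banach space constant when $\alpha>0$, the exact nonlinear bound corresponding to (3.8) outside Hilbert spaces, and optimal bounds for gap functions containing a Clarke directional derivative, as in [16, 17].
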